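# The Round Complexity of Blind Over-the-Air Weighted Aggregation on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind over-the-air federated learning, the server adapts its aggregation weights to the channel and the devices do not invert the fading. We determine how far such server-side adaptation can go on smooth non-convex losses with heterogeneous data. Each of $K$ devices sends one gradient per round at a common scale. The fading is sub-Gaussian, i.i.d. over devices and rounds, and known to the server after transmission. For exact gradients and a noiseless receiver, we find the optimal number of rounds up to constant factors, in the worst case over losses and model sizes. The lower bound holds for every randomized server algorithm. A linear receiver attains it by tracking the heterogeneity with weights that sum to zero. At high accuracy and strong heterogeneity, a single-antenna server under Rayleigh fading with quadrant phase compensation is slower than error-free aggregation by a factor $\Theta(K^{1/3})$. Without phase compensation, the factor is $\Theta(K^{2/3})$. Making these factors bounded takes $\Theta(K^{1/2})$ and $\Theta(K^{2/3})$ independently fading antennas, respectively.

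## I. Introduction

Federated learning (FL) trains one model on data that stay on many devices. On a wireless uplink, over-the-air computation lets all devices transmit in the same resource block, so that the channel adds their updates. Fading multiplies each update by a different coefficient. Undoing this at the devices requires accurate channel state information at the transmitters (CSIT).

Azimi-Abarghouyi and Tassiulas [1] proposed WAFeL, which avoids this requirement. Each device only rotates its channel phase into a fixed quadrant. The server learns the channel afterwards and chooses aggregation weights that suit it. The convergence theorem in [1] assumes that every local stochastic gradient is unbiased for the *global* gradient. Non-i.i.d. data are treated by experiments, in which a single-antenna server comes close to error-free performance.

On non-i.i.d. data, unequal weights change the direction of the step. We ask how much of this error the server alone can remove, using any weights, memory and processing. For one local step per round and independent fading across rounds, we answer this up to constant factors.

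### A. Prior Work

Blind schemes commonly treat fading as extra gradient noise [2], or average it out with many antennas [3]; see also the survey [4]. The noise viewpoint and the standard analysis of stochastic gradient descent [5] give $O(\epsilon^{-4})$ rounds to reach gradient norm $\epsilon$. The same order is known for non-coherent reception [6]. The over-the-air lower bounds in [7] concern statistical estimation without fading.

Our receiver builds on variance reduction. SAGA [8] stores one gradient per component, and has a non-convex rate proportional to $K^{2/3}$ [9]. FedVARP [10] keeps such a table at the server to correct partial participation. JacSketch [11] updates the table by projecting onto random linear measurements. Our table update is this projection, with the measurements supplied by the channel. Section VI also uses the recursive estimator of SPIDER [12].

Our lower bound uses chain functions and random rotations, following [13], [14]. In [14], noise hides the next direction of the chain by deleting it from most responses. For finite sums with one chosen component per query, the optimal complexity is of order $K+\sqrt K\epsilon^{-2}$ [12], [15]. These bounds do not apply here, because every response mixes all $K$ gradients with known coefficients. We are not aware of an earlier tight bound for this observation model.

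### B. Key Contributions

All results concern the model of Section II.

*Receiver Architecture:* We use the receiver dimensions left over after aggregation to measure the differences between devices. This removes the error floor due to heterogeneity. The analysis allows receiver noise and unequal batch sizes (Theorem 1).

*Lower Bound:* With exact gradients, a noiseless receiver and large models, no server algorithm needs fewer rounds by more than a constant factor (Theorem 2). The lower bound also covers the normalized transmitter of [1] with one local step.

*System Insights:* For Rayleigh fading, we obtain the exact order of the slowdown as a function of phase compensation and the number of antennas (Corollary 2). Independence across rounds is essential. Under quadrant compensation, the high-accuracy slowdown disappears if each channel lasts two rounds (Theorem 3).

*Notation:* $\mathbf 1$ is the all-one vector, $\boldsymbol\Pi=\mathbf I_K-\mathbf 1\mathbf 1^\top/K$, and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The positive constants $c,C$ may change between occurrences. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the parameter $\psi$ below.

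## II. System Model

### A. Setup

Device $k$ has a loss $F_k:\mathbb R^s\to\mathbb R$, and the global loss is $F=\frac1K\sum_kF_k$. Let $\mathbf G(\mathbf w)\in\mathbb R^{K\times s}$ have rows $\nabla F_k(\mathbf w)^\top$. The server has $M$ antennas, and hence $r=2M$ real receive dimensions.

In round $t$, the server broadcasts $\mathbf w_t$ without error. Every device transmits its gradient at $\mathbf w_t$, using a common scale. The server receives
$$
\mathbf Y_t=\mathbf H_t\big(\mathbf G(\mathbf w_t)+\boldsymbol\Xi_t\big)+\mathbf Z_t \tag{1}
$$
and then learns the channel $\mathbf H_t\in\mathbb R^{r\times K}$.

The matrices $\boldsymbol\Xi_t$ and $\mathbf Z_t$ are the mini-batch and receiver noise. Given the past and $\mathbf H_t$, their rows are independent and have zero mean. Row $k$ of $\boldsymbol\Xi_t$ has second moment at most $\sigma_{\rm g}^2/B_k$, where $B_k$ is the batch size. Each row of $\mathbf Z_t$ has second moment at most $\sigma_{\rm z}^2$. The *noiseless case* is $\sigma_{\rm g}=\sigma_{\rm z}=0$.

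**Assumption 1 (Channel):** The columns $\mathbf h$ of the matrices $\mathbf H_t$ are i.i.d. over devices and rounds. They have a density, mean $\bar{\mathbf h}$ and identity covariance, and
$$
\mathbb E\,e^{\mathbf u^\top(\mathbf h-\bar{\mathbf h})}\le e^{\psi^2\|\mathbf u\|^2/2}\quad\text{for all }\mathbf u.
$$
Also, $r\le c_0K$ for a sufficiently small constant $c_0=c_0(\psi)$.

The server can obtain identity covariance by whitening. Define
$$
\gamma=\|\bar{\mathbf h}\|^2,\qquad Q=r+\gamma K,\qquad S=\Big(\frac{K^2}{r^2Q}\Big)^{1/3}. \tag{2}
$$
The channel of [1] has $r=2$ and $\gamma=4/(\pi-2)$, as computed in Section VI.

### B. Learning Problem

**Assumption 2 (Losses):** Each $\nabla F_k$ is $L$-Lipschitz, and the initial model satisfies $F(\mathbf w_0)-\inf F\le\Delta$. For some $\zeta\in[0,\infty]$ and all $\mathbf w$,
$$
\frac1K\sum_{k=1}^K\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2 .
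$$

A *server algorithm* chooses its broadcasts and its output $\hat{\mathbf w}$ as arbitrary measurable functions of its past observations and a random seed. Consider the noiseless case. Let $T^*$ be the least number of rounds in which, for every model size, some server algorithm achieves $\|\nabla F(\hat{\mathbf w})\|\le\epsilon$ with probability at least $1/2$ on every instance.

Write $N=L\Delta/\epsilon^2$. We assume that $N$ exceeds a sufficiently large constant. Error-free aggregation needs $\Theta(N)$ rounds [13], so $T^*/N$ measures the slowdown caused by fading. We will prove that $T^*=\Theta(\mathcal T)$, where
$$
\boxed{\ \mathcal T=N+\min\Big\{\frac{N\zeta^2}{Q\epsilon^2},\ \frac Kr+NS\Big\}.\ } \tag{3}
$$

## III. Weighted Aggregation With Heterogeneity Tracking

### A. Usable Rounds

**Lemma 1.** Let Assumption 1 hold.

(a) For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$ and $\psi$, with the following property. If $nr\le c_\delta K$ and $\mathbf H$ stacks $n$ independent channel matrices, then with probability at least $1-\delta$,
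$$
\tfrac K2\mathbf I\preceq\mathbf H\boldsymbol\Pi\mathbf H^\top\preceq2K\mathbf I. \tag{4}
$$

(b) There is $p_0=p_0(\psi)>0$ such that $\Pr\{\|\mathbf H_t\mathbf 1\|^2\ge KQ/2\}\ge2p_0$.

*Proof:* The matrix $\mathbf W=\mathbf H-\mathbb E\mathbf H$ has independent, centered, isotropic, sub-Gaussian columns. By [16, Theorem 4.6.1], its singular values lie within $C(\sqrt{nr}+u)$ of $\sqrt K$ with probability at least $1-2e^{-u^2}$. For small $c_\delta$, they therefore lie in $[0.9\sqrt K,1.1\sqrt K]$ with probability at least $1-\delta/2$. Moreover,
$$
\mathbf H\boldsymbol\Pi\mathbf H^\top=\mathbf W\mathbf W^\top-(\mathbf W\mathbf 1)(\mathbf W\mathbf 1)^\top/K.
$$
The subtracted matrix has expected trace $nr$. Its trace is thus at most $0.3K$ with probability at least $1-\delta/2$, which proves (a).

For (b), $\mathbb E\|\mathbf H_t\mathbf 1\|^2=KQ$, and sub-Gaussianity gives $\mathbb E\|\mathbf H_t\mathbf 1\|^4\le C(KQ)^2$. Apply the Paley–Zygmund inequality. ∎

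Call a round *usable* if $\mathbf H_t$ satisfies (4) and $\|\mathbf H_t\mathbf 1\|^2\ge KQ/2$. For $c_0\le c_{p_0}$, this has probability at least $p_0$. Our scheme discards the other rounds, and its index $t$ counts usable rounds only.

### B. Aggregation Scheme

The server forms the equalizer and the aggregation weights
$$
\mathbf b_t=\frac{\mathbf H_t\mathbf 1}{\|\mathbf H_t\mathbf 1\|^2},\qquad \boldsymbol\alpha_t=\mathbf H_t^\top\mathbf b_t .
$$
These weights sum to one and need not be positive.

It also chooses $\mathbf C_t\in\mathbb R^{(r-1)\times r}$ so that the rows of $\mathbf U_t=\mathbf C_t\mathbf H_t$ are orthonormal and each sums to *zero*. This is possible by (4). The global gradient cancels in $\mathbf C_t\mathbf Y_t$, which therefore measures only the heterogeneity $\mathbf D_t=\boldsymbol\Pi\mathbf G(\mathbf w_t)$, up to noise. With one antenna, this is a second combination of the real and imaginary parts of the signal.

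The server keeps an estimate $\mathbf J_t\in\mathbb R^{K\times s}$ of $\mathbf D_t$. Starting from $\mathbf 1^\top\mathbf J_0=\mathbf 0$, it sets
$$
\begin{aligned}
\mathbf g_t^\top&=\mathbf b_t^\top\mathbf Y_t-\boldsymbol\alpha_t^\top\mathbf J_t,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t,\\
\mathbf J_{t+1}&=\mathbf J_t+\mathbf U_t^\top(\mathbf C_t\mathbf Y_t-\mathbf U_t\mathbf J_t).
\end{aligned} \tag{5}
$$
This preserves $\mathbf 1^\top\mathbf J_t=\mathbf 0$. It needs $Ks$ stored numbers and no additional transmission.

The definition of a usable round gives
$$
\|\boldsymbol\Pi\boldsymbol\alpha_t\|^2\le\frac4Q,\qquad \|\mathbf b_t\|^2\le\frac2{KQ},\qquad \|\mathbf C_t\|^2\le\frac{2(r-1)}K. \tag{6}
$$
Let $\mathbf P_t=\mathbf U_t^\top\mathbf U_t$. This is the projector onto the zero-sum vectors in the row space of $\mathbf H_t$. The law of a usable channel is invariant under permutations of the devices. A permutation-invariant matrix that annihilates $\mathbf 1$ is a multiple of $\boldsymbol\Pi$. Taking traces, we obtain
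$$
\mathbb E\boldsymbol\alpha_t=\frac{\mathbf 1}K,\qquad
\mathbb E\{\boldsymbol\Pi\boldsymbol\alpha_t\boldsymbol\alpha_t^\top\boldsymbol\Pi\}\preceq\frac8{KQ}\boldsymbol\Pi,\qquad
\mathbb E\mathbf P_t=p\boldsymbol\Pi, \tag{7}
$$
where $p=(r-1)/(K-1)$.

## IV. Convergence Analysis

Define
$$
\bar\sigma^2=\frac1K\sum_k\frac{\sigma_{\rm g}^2}{B_k},\qquad
\sigma_{\rm eff}^2=\Big(\frac1K+\frac1Q\Big)\bar\sigma^2+\frac{\sigma_{\rm z}^2}{KQ},\qquad
e_0=\frac{\|\mathbf J_0-\mathbf D_0\|^2}K .
$$

**Theorem 1.** Under Assumptions 1 and 2, let $0<L\eta\le c/(1+S)$. Over $T$ usable rounds, scheme (5) satisfies
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{4\Delta}{\eta T}+CL\eta\Big(\sigma_{\rm eff}^2+\frac{Ke_0}{rQT}\Big). \tag{8}
$$

*Proof:* See Appendix A. ∎

*Remark 1:* The choice $\mathbf J_0=\mathbf 0$ gives $e_0\le\zeta^2$. Heterogeneity then enters only through a term that decays as $1/T$ at a fixed learning rate.

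**Corollary 1.** Under Assumptions 1 and 2, $T^*\le C\mathcal T$.

*Proof:* There are two options. The first keeps $\mathbf J_t=\mathbf 0$ throughout. By (7), $\mathbf g_t$ is then unbiased with variance at most $8\zeta^2/Q$. For $L\eta\le1$, the descent inequality (11) in Appendix A bounds the left side of (8) by $2\Delta/(\eta T)+8L\eta\zeta^2/Q$. A suitable $\eta$ makes this at most $\epsilon^2/4$ with $T=O(N+N\zeta^2/(Q\epsilon^2))$.

The second option first broadcasts $\mathbf w_0$ for $\lceil K/r\rceil$ rounds. The stacked channel has rank $K$ almost surely, so the server recovers $\mathbf G(\mathbf w_0)$ and sets $\mathbf J_0=\mathbf D_0$. Theorem 1 then gives the bound $\epsilon^2/4$ with $T=O(N(1+S))$.

In either case, output a uniformly random iterate. Its gradient norm exceeds $\epsilon$ with probability at most $1/4$. Collecting $T$ usable rounds takes more than $4T/p_0$ rounds with probability at most $1/4$. ∎

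## V. Limits of Aggregation Weight Selection

By the *WAFeL transmitter* we mean that of [1] with one local step. Device $k$ computes $\mathbf w_{k,t}=\mathbf w_t-\eta\nabla F_k(\mathbf w_t)$, where $0<\eta\le1/L$. It reports the mean $\mu_k$ and standard deviation $\sigma_k$ of the entries without error, and transmits $(\mathbf w_{k,t}-\mu_k\mathbf 1)/\sigma_k$.

**Theorem 2.** Let Assumption 1 hold, with $N\ge C$ and $T\le c\mathcal T$. Let the model size $s$ be even and sufficiently large. For every $T$-round server algorithm, there are losses satisfying Assumption 2 for which, in the noiseless case,
$$
\Pr\{\|\nabla F(\hat{\mathbf w})\|>\epsilon\}\ge0.9 .
$$
Consequently, $T^*=\Theta(\mathcal T)$. The lower bound also holds with the WAFeL transmitter when the entries of $\mathbf w_0$ have unit standard deviation.

*Proof:* See Appendix B. ∎

*Remark 2:* The exponent in $S$ comes from the following balance. The hard loss is a chain of links, and each link opens only when the server finds a hidden direction. Device-specific gradients of size $A$ mask these directions, so a link costs about $A^2/Q$ rounds. After about $K/r$ rounds, the server can solve for the masks and subtract them. A smooth loss can replace its masks, but only over a distance of order $A$. This uses as much of the budget $\Delta$ as $A$ links do. Setting $A\cdot A^2/Q=K/r$ gives a cost of $S$ rounds per link.

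*Remark 3:* The server can simulate additive Gaussian receiver noise. The lower bound therefore holds at every SNR. It covers every rule for choosing weights, including rules that look across rounds, as well as momentum and nonlinear receivers.

*Remark 4:* Theorem 2 does not cover multiple local steps, devices with memory, or general device-specific power control. We also do not claim that the noise term in Theorem 1 is optimal.

## VI. Results for Rayleigh Fading

### A. Phase Compensation and Antennas

Let all antenna coefficients be independent $\mathcal{CN}(0,1)$. Without compensation, $\gamma=0$ and $Q=2M$.

With quadrant compensation, each device rotates its signal so that its phase at one reference antenna is uniform on $[0,\pi/2)$. The real and imaginary parts at that antenna are independent half-normal variables, with mean $1/\sqrt\pi$ and variance $1/2-1/\pi$. The other antennas remain independent and Gaussian. Thus $\gamma=4/(\pi-2)$ and $Q=\Theta(K)$.

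In both cases $\psi$ is an absolute constant. Substitution in (3) gives the following.

**Corollary 2.** Suppose $2M\le c_0K$, $N\ge K$ and $\zeta\ge K^{2/3}\epsilon$. For Rayleigh fading independent across rounds, the optimal slowdown is:

| Compensation | $T^*/N$, one antenna | $T^*/N$, $M$ antennas | Antennas needed for $T^*=O(N)$ |
|---|---|---|---|
| Quadrant | $\Theta(K^{1/3})$ | $\Theta\big(1+K^{1/3}/M^{2/3}\big)$ | $\Theta(K^{1/2})$ |
| None | $\Theta(K^{2/3})$ | $\Theta\big(1+K^{2/3}/M\big)$ | $\Theta(K^{2/3})$ |

*Remark 5:* For $\zeta=\infty$ and $N\ge K$, polling one chosen device per round has slowdown $\Theta(K^{1/2})$ [12], [15]. Single-antenna blind superposition is therefore better than polling with quadrant compensation, and worse than polling without it.

*Remark 6:* These are worst-case scaling laws with unoptimized constants. They do not conflict with the experiments of [1] at $K=30$. They show that, with one local step, the near-ideal behavior seen there cannot hold uniformly as $K$ grows.

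### B. Channels That Last Two Rounds

**Theorem 3.** Modify Assumption 1 so that the channel is constant on consecutive pairs of rounds and independent between pairs. In the noiseless case, under Assumption 2,
$$
O\Big(\frac Kr+N+N\sqrt{\frac K{rQ}}\Big)
$$
rounds suffice. For Rayleigh fading with one antenna and quadrant compensation, this is $O(K+N)$.

*Proof:* We use the estimator of [12], with $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t$ and $q=\lceil K/r\rceil$. At every $q$-th step, starting with $t=0$, use $q$ pairs to recover $\mathbf g_t=\nabla F(\mathbf w_t)$ exactly. At the other steps, broadcast $\mathbf w_{t-1}$ and $\mathbf w_t$ in one pair, repeating until the pair is usable. Then set
$$
\mathbf g_t^\top=\mathbf g_{t-1}^\top+\boldsymbol\alpha_t^\top\big(\mathbf G(\mathbf w_t)-\mathbf G(\mathbf w_{t-1})\big).
$$
By (7), the error is a martingale between exact steps. Its increments have second moment at most $8L^2\eta^2\mathbb E\|\mathbf g_{t-1}\|^2/Q$. Hence
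$$
\sum_t\mathbb E\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2\le\frac{8qL^2\eta^2}Q\sum_t\mathbb E\|\mathbf g_t\|^2 .
$$
Smoothness gives
$$
F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac\eta2\Big(\|\nabla F(\mathbf w_t)\|^2+(1-L\eta)\|\mathbf g_t\|^2-\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2\Big).
$$
For $L\eta=\min\{1/2,\sqrt{Q/(16q)}\}$, summing yields $\sum_t\mathbb E\|\nabla F(\mathbf w_t)\|^2\le2\Delta/\eta$. A run of $T$ steps needs at most $T+q$ pairs for the exact steps and $T$ usable pairs for the rest. Conclude as in Corollary 1. ∎

## VII. Conclusions

We determined the noiseless worst-case round complexity of blind gradient aggregation under independent fading known to the receiver. Server-side weights can remove the error floor caused by heterogeneous data. At high accuracy and strong heterogeneity, a slowdown of order $K^{1/3}$ remains for the single-antenna channel of [1], and no server algorithm avoids it. Whether multiple local steps change this exponent is open, as is the exact complexity under partial correlation between rounds.

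## Appendix A: Proof of Theorem 1

Put
$$
X_t=\mathbb E\|\nabla F(\mathbf w_t)\|^2,\qquad V_t=\mathbb E\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2,\qquad e_t=\tfrac1K\mathbb E\|\mathbf J_t-\mathbf D_t\|^2 .
$$
These are finite by (5), (6) and induction. Let $X$ and $V$ be the sums of $X_t$ and $V_t$ over $t<T$. From (1) and (5),
$$
\mathbf g_t^\top-\nabla F(\mathbf w_t)^\top=\boldsymbol\alpha_t^\top(\mathbf D_t-\mathbf J_t)+\boldsymbol\alpha_t^\top\boldsymbol\Xi_t+\mathbf b_t^\top\mathbf Z_t .
$$
By (7), this has zero mean given the past. By symmetry, $\mathbb E\alpha_{k,t}^2=\mathbb E\|\boldsymbol\alpha_t\|^2/K$. Thus (6) and (7) give
$$
V_t\le 8e_t/Q+4\sigma_{\rm eff}^2. \tag{9}
$$

We compare the table with the heterogeneity at a fixed earlier time $u$. For $i\ge u$,
$$
\mathbf J_{i+1}-\mathbf D_u=(\mathbf I-\mathbf P_i)(\mathbf J_i-\mathbf D_u)+\mathbf P_i(\mathbf D_i-\mathbf D_u)+\mathbf P_i\boldsymbol\Xi_i+\mathbf U_i^\top\mathbf C_i\mathbf Z_i .
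$$
The first two terms are orthogonal, and $\mathbf P_i$ is independent of $\mathbf J_i,\mathbf D_i,\mathbf D_u$. The noise terms have conditional mean zero and total second moment at most $pK\nu$, where $\nu=\bar\sigma^2+2\sigma_{\rm z}^2/K$. Also, $\|\mathbf D_i-\mathbf D_u\|^2\le KL^2\|\mathbf w_i-\mathbf w_u\|^2$. Therefore
$$
\frac{\mathbb E\|\mathbf J_{i+1}-\mathbf D_u\|^2}K\le(1-p)\frac{\mathbb E\|\mathbf J_i-\mathbf D_u\|^2}K+pL^2\mathbb E\|\mathbf w_i-\mathbf w_u\|^2+p\nu .
$$

Take $q=\lceil2/p\rceil\le6K/r$ and $u=(t-q)_+$. The gradient errors are martingale differences. Hence, for $u\le i\le t$,
$$
\mathbb E\|\mathbf w_i-\mathbf w_u\|^2\le W_t:=2\eta^2\sum_{j=u}^{t-1}(qX_j+V_j).
$$
Iterating the recursion and then replacing $\mathbf D_u$ by $\mathbf D_t$ gives
$$
e_t\le2(1-p)^{t-u}e_u+4L^2W_t+2\nu .
$$
The first term sums to at most $2e_0/p$ over $t<q$. For $t\ge q$, it is at most $e_{t-q}/2$. Consequently,
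$$
\sum_{t<T}e_t\le4e_0/p+16L^2\eta^2q(qX+V)+4\nu T.
$$

Substitute this into (9). We have $q^2/Q\le36S^3$, $q/Q\le6S^{3/2}\le6(1+S)^2$ and $\nu/Q\le2\sigma_{\rm eff}^2$. For $L\eta\le c/(1+S)$, the coefficient of $V$ on the right is at most $1/2$. It follows that
$$
V\le C\Big(L^2\eta^2S^3X+\frac{Ke_0}{rQ}+\sigma_{\rm eff}^2T\Big). \tag{10}
$$
Finally, smoothness and unbiasedness give
$$
\mathbb EF(\mathbf w_{t+1})\le\mathbb EF(\mathbf w_t)-\eta X_t+\tfrac{L\eta^2}2(X_t+V_t).
$$
For $L\eta\le1$, this implies
$$
X\le2\Delta/\eta+L\eta V. \tag{11}
$$
Insert (10), and choose $c$ so that $C(L\eta S)^3\le1/2$. This proves (8). ∎

## Appendix B: Proof of Theorem 2

We work in normalized units and rescale in the last step.

### A. The Losses

Fix integers $m,\Lambda\ge1$ and a real number $A\ge2$. There are $d=m\Lambda$ *links*, and *stage* $l$ consists of links $(l-1)m+1,\dots,lm$. The last link of each stage except the final stage is *long*, with length $\ell_j=6A$. All other links have $\ell_j=6$.

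The variable is $(x,y)\in\mathbb R^{s/2}\times\mathbb R^{s/2}$. Link $j$ uses the coordinates $x_j$ and $y_j$. Let $e_j$ be the coordinate vector of $y_j$. Denote the next $\Lambda K$ coordinate vectors of $y$ by $e_{l,k}$, and define the masks
$$
\xi_{l,k}=e_{l,k}-\frac1K\sum_{k'}e_{l,k'}.
$$
Define $\omega_j$ by $\omega_j(0)=0$ and
$$
\omega_j'(u)=\operatorname{sgn}(u-\ell_j)\min\big\{1,\operatorname{dist}\big(u,[-1,1]\cup[\ell_j-1,\ell_j+1]\big)\big\}.
$$
Then $\omega_j'$ is 1-Lipschitz and $\omega_j\ge-\ell_j$.

A *vertex* is a point $v\in\prod_j\{0,\ell_j\}$. The final vertex is $v^*=(\ell_1,\dots,\ell_d)$. For $v\ne v^*$, let $j(v)$ be the index of its first zero coordinate. The *prefix vertices* are $v^j=(\ell_1,\dots,\ell_{j-1},0,\dots,0)$ for $1\le j\le d$. Put
$$
\rho_v(x)^2=\sum_{j\le d}(|x_j-v_j|-1)_+^2,\qquad
\bar\rho_l(x)^2=\sum_{j\text{ long}}(|x_j-v^{lm}_j|-1)_+^2 .
$$
If link $j$ is in stage $l$, then $v^j$ and $v^{lm}$ agree on the long coordinates. Hence $\bar\rho_l\le\rho_{v^j}$.

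Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For a constant $\kappa\in(0,1/4]$ chosen below, and $v\ne v^*$, set
$$
\phi_v=\begin{cases}y_j+x_j(y_j-\kappa/4)_+^2,&v=v^j,\\ x_{j(v)},&v\text{ is not a prefix vertex},\end{cases}
\qquad \beta_v=\chi(\rho_v^2+\|y\|^2)\,\phi_v .
$$
The common and device-specific parts of the losses are
$$
\Phi=\sum_{j\le d}\omega_j(x_j)-\kappa\sum_{v\ne v^*}\beta_v,\qquad
\Psi_k=A\sum_{l=1}^\Lambda\chi\Big(\frac{\bar\rho_l^2+\|y\|^2}{A^2}\Big)\xi_{l,k}^\top y .
$$
Finally, let
$$
f_k=\chi\Big(\frac{\|x\|^2}{R^2}\Big)(\Phi+\Psi_k)+\frac12\Big(\|x\|-\frac R2\Big)_+^2+\frac12\|y\|^2,\qquad f=\frac1K\sum_kf_k. \tag{12}
$$
The masks cancel in $f$, because $\sum_k\Psi_k=0$.

**Lemma 2.** There are absolute constants $\kappa,L_0,\epsilon_0>0$ such that the following hold for $R$ large in terms of $d$ and $A$.

(a) Each $\nabla f_k$ is $L_0$-Lipschitz, and $\|\nabla f_k-\nabla f\|\le CA$.

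(b) $f(0)-\inf f\le C\big(m\Lambda+A(\Lambda-1)\big)$.

(c) $\|\nabla f(x,y)\|\ge\epsilon_0$ whenever $|x_d|\le1$ or $\|x\|\ge R$.

*Proof:* (a) The function $\rho_v^2$ is the squared distance of $(x_1,\dots,x_d)$ to the cube $v+[-1,1]^d$. Its gradient is 2-Lipschitz and has norm $2\rho_v$. Distinct cubes are at distance at least $4>2\sqrt2$, so the $\beta_v$ have disjoint supports.

On the support of $\beta_v$, we have $|x_{j(v)}|\le3$ and $\|y\|\le\sqrt2$. Hence the norm and the Lipschitz constant of $\nabla\beta_v$ are at most an absolute constant $C_1$. Fix $\kappa=\min\{1/4,1/(2C_1)\}$.

The summands of $\Psi_k$ also have disjoint supports, since $6A-2>2\sqrt2A$. On each support, $|A\xi_{l,k}^\top y|\le\sqrt2A^2$. The gradient of the cutoff has norm $O(1/A)$ and Lipschitz constant $O(1/A^2)$. Thus $\nabla\Psi_k$ has norm $O(A)$ and Lipschitz constant $O(1)$.

For some $\Gamma=\Gamma(d,A)$, both $\Phi$ and $\Phi+\Psi_k$ have gradient norm at most $\Gamma$ and absolute value at most $\Gamma(1+\|x\|)$. The outer cutoff in (12) therefore adds $O(\Gamma/R)$ to the Lipschitz constant and $O(A^2/R)$ to the heterogeneity. This proves (a).

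(b) We have $f(0)=0$ and $f\ge-\sum_j\ell_j-C$.

(c) First consider $f^0=\Phi+\|y\|^2/2$ at a point with $|x_d|\le1$. Let $v$ minimize $\rho_v(x)$. Then $v_d=0$, so $v\neq v^*$.

Suppose $\rho_v^2+\|y\|^2\ge1$. The gradient of $\sum_j\omega_j+\|y\|^2/2$ then has norm at least 1. Hence $\|\nabla f^0\|\ge1-\kappa C_1\ge1/2$.

Otherwise, the cutoff in $\beta_v$ equals 1 near the point. With $j=j(v)$, we have $|x_j|\le2$ and $\omega_j'(x_j)\le0$. There are three cases:

- If $v$ is not a prefix vertex, then $\partial_{x_j}f^0\le-\kappa$.
- If $v=v^j$ and $y_j\ge\kappa/2$, then $\partial_{x_j}f^0\le-\kappa^3/16$.
- If $v=v^j$ and $y_j<\kappa/2$, then $\partial_{y_j}f^0=y_j-\kappa-2\kappa x_j(y_j-\kappa/4)_+\le-\kappa/2+\kappa^2\le-\kappa/4$.

Thus $\|\nabla f^0\|\ge\kappa^3/16$ whenever $|x_d|\le1$.

We pass to $f$. The gradient of $\chi(\|x\|^2/R^2)\Phi$ is bounded by some $\Gamma'=O(\Gamma)$. If $\|x\|\ge R/2+\Gamma'+1$, the second term of (12) forces $\|\nabla_xf\|\ge1$. For large $R$, this covers all $\|x\|\ge R$.

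At the remaining points, $\nabla f=\nabla f^0+(bx,0)$ with $0\le b\le2(\Gamma'+1)/R$. Suppose that $x_j\notin[-3,\ell_j+3]$ for some $j\le d$. Then all $\beta_v$ vanish nearby and $\omega_j'(x_j)=\operatorname{sgn}x_j$, so $|\partial_{x_j}f|\ge1$. If there is no such $j$, the first $d$ coordinates of $bx$ have norm at most $\kappa^3/32$ for large $R$. Since $\nabla_xf^0$ is supported on those coordinates, (c) holds with $\epsilon_0=\kappa^3/32$. ∎

### B. Random Rotations

The next lemma is a span version of the rotation argument of [13], [14].

**Lemma 3.** Let $O$ be a uniformly random orthogonal matrix of size $s_0$, and let $P_0$ project onto the first $n_0$ coordinates. In each of $T'$ steps, a player chooses $u_t$ and is told $z_t=O^\top u_t$. The player then chooses at most $K$ vectors $g$ in the range of $P_0$ and is told each $Og$. All choices depend only on earlier answers and independent randomness.

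Let $\mathcal V_t$ be the span of the vectors $g$ chosen before step $t$. For $\delta\in(0,1)$ and $s_0$ large in terms of $n_0,K,T',\delta$, with probability at least $0.99$,
$$
\operatorname{dist}(P_0z_t,\mathcal V_t)\le\delta\|z_t\|\quad\text{for all }t. \tag{13}
$$

*Proof:* Let $\mathcal E_t$ be the span of $\mathcal V_t$ and the earlier $z_i$. The answers before step $t$ specify exactly the restriction of $O$ to $\mathcal E_t$. By invariance and induction, $O$ is conditionally a uniform isometry from $\mathcal E_t^\perp$ to $(O\mathcal E_t)^\perp$.

Let $q_t$ be the normalized component of $z_t$ orthogonal to $\mathcal E_t$, or zero if this component vanishes. When nonzero, it is conditionally uniform on the unit sphere of $\mathcal E_t^\perp$. Hence $\mathbb E\|P_0q_t\|^2\le n_0/(s_0-(K+1)T')$. For large $s_0$, we thus have $\sum_t\|P_0q_t\|^2\le\delta^2/2$ with probability at least $0.99$.

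The nonzero $q_i$ are orthonormal. We can write $z_t=g+q$, with $g\in\mathcal V_t$ and $q\in\operatorname{span}\{q_i:i\le t\}$. Cauchy–Schwarz gives $\|P_0q\|^2\le\delta^2\|q\|^2/2$. Since $(I-P_0)g=0$,
$$
\|z_t\|^2\ge\|(I-P_0)q\|^2\ge\|q\|^2/2.
$$
Therefore $\|P_0z_t-g\|=\|P_0q\|\le\delta\|z_t\|$. ∎

Draw independent uniform rotations $O_1,O_2$. Present the losses (12) to the server in the coordinates $\mathbf w=\mathbf w_0+(O_1x,O_2y)$.

To cover both transmitters, we allow the received signal to be $\mathbf H_t\operatorname{diag}(\boldsymbol\theta_t)\mathbf G(\mathbf w_t)$. Here $\boldsymbol\theta_t$ is fixed before $\mathbf H_t$ is drawn, and
$$
\|\boldsymbol\theta_t-\mathbf 1\|^2\le1/(1+\gamma). \tag{14}
$$
Model (1) has $\boldsymbol\theta_t=\mathbf 1$. The WAFeL signal can be computed from the reported scalars and the signal with $\theta_{k,t}=\sigma_1/\sigma_k$.

We check (14) for that choice. Outside $\{\|x\|\le\sqrt2R,\ \|y\|\le\sqrt2A\}$, all local gradients coincide, and we take $\boldsymbol\theta_t=\mathbf 1$. Inside this set, $\|\mathbf w_{k,t}-\mathbf w_0\|$ is bounded independently of $s$. Thus $|\sigma_k-1|\le\|\mathbf w_{k,t}-\mathbf w_0\|/\sqrt s$ tends to zero uniformly, and (14) holds for large $s$. The rescaling in part E does not affect this argument.

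Differentiating (12) shows that $\nabla_xf_k$ is a scalar multiple of $x$ plus
$$
g_k^x=\chi(\|x\|^2/R^2)\,\nabla_x(\Phi+\Psi_k),
$$
which is supported on the first $d$ coordinates. Likewise, $\nabla_yf_k$ is a scalar multiple of $y$ plus
$$
g_k^y=\vartheta\,(A\xi_{l,k}+\lambda e_j). \tag{15}
$$
Here $\vartheta\ge0$, $|\lambda|\le3$, link $j$ belongs to stage $l$, and none of $\vartheta,\lambda,j,l$ depends on $k$.

To see (15), note that at most one $\beta_v$ and one mask cutoff are active. On the support of $\beta_{v^j}$, the mask cutoff of its stage equals 1, because $\bar\rho_l^2+\|y\|^2\le2<A^2$. There, $\kappa|\partial_{y_j}\phi_{v^j}|\le10\kappa\le3$. Off the supports of the $\beta_{v^j}$, take $\lambda=0$. We say that a round is *charged to stage $l$* if $\vartheta>0$ in (15).

Now give the server the following information in each round:

- the unrotated point $(x_t,y_t)$ and the channel $\mathbf H_t$;
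- all vectors $O_1g_k^x$;
- the $r$ vectors $O_2\sum_k(\mathbf H_t)_{ik}\theta_{k,t}g_k^y$.

Before the first round, also give it $\mathbf 1$ and $\mathbf w_0$ in unrotated coordinates. This information determines the received signal. It also determines every $\mu_k$ and $\sigma_k$, which depend only on inner products among $\mathbf 1$, $\mathbf w_t$ and $\nabla F_k(\mathbf w_t)$.

Lemma 3 applies to each rotation, with the other treated as independent randomness. Use $n_0=d$ for $x$ and $n_0=d+\Lambda K$ for $y$. Count the two initial vectors and the output as extra steps, and take $\delta=\min\{1/(2R),\kappa/16\}$. Let $\mathcal R$ be the event that (13) holds for both rotations. Then $\Pr\{\mathcal R\}\ge0.98$.

### C. Links Open One at a Time

Work on $\mathcal R$. Let $\pi_t$ be the largest index in the support of any $g_k^x$ before round $t$, or zero if there is none. If $\|x_t\|\ge\sqrt2R$, then all $g_k^x$ vanish. Otherwise, (13) gives $|x_{t,j}|\le1$ for $\pi_t<j\le d$.

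For such $j$, we have $\omega_j'(x_{t,j})=0$. Every active $\beta_v$ has $v_j=0$, so $\partial_{x_j}\rho_v^2=0$. Similarly, $\partial_{x_j}\bar\rho_l^2=0$ for an active mask. Coordinate $j$ of $g_k^x$ can therefore be nonzero only through $\partial_{x_j}\phi_v$, with $j=j(v)$.

Since $v$ vanishes beyond $\pi_t$, this forces $j=\pi_t+1$ and $v=v^j$. It also forces
$$
y_{t,j}>\kappa/4,\qquad\|y_t\|\le\sqrt2. \tag{16}
$$
We then say that the round *opens link $j$*. Such a round is charged to the stage of $j$.

At most one link opens per round, and links open in order. If link $d$ has not opened, (13) shows that the output has $|x_d|\le1$ or $\|x\|\ge R$. By Lemma 2(c), an output with gradient norm below $\epsilon_0$ requires all $m\Lambda$ links to open.

### D. The Cost of a Stage

Let $n=\lfloor c_1\min\{K/r,\,mA^2/Q\}\rfloor$ for a small constant $c_1$, and suppose that $n\ge1$. Fix a stage $l$, and index its first $n$ charged rounds by $i=1,\dots,n$. If there are fewer, complete the list with independent channels and $\boldsymbol\theta_i=\mathbf 1$.

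Whether a round is charged is determined before its channel is drawn. The listed matrices $\mathbf H_i$ are therefore i.i.d., and each is independent of its own $\boldsymbol\theta_i$. Let $\mathbf a_i=\mathbf H_i\boldsymbol\theta_i$, and let $\mathbf B$ stack the matrices $\mathbf H_i\operatorname{diag}(\boldsymbol\theta_i)\boldsymbol\Pi$. Call the stage *regular* if
$$
\|\mathbf B^\top\mathbf u\|\ge\tfrac12\sqrt K\|\mathbf u\|\ \text{ for all }\mathbf u\in\mathbb R^{nr},\qquad\sum_{i=1}^n\|\mathbf a_i\|^2\le400nKQ. \tag{17}
$$

A stage is regular with probability at least $0.97$. Indeed, for small $c_1$, each of the following holds with probability at least $0.99$, and together they imply (17).

- By Lemma 1(a), the stack of the $\mathbf H_i\boldsymbol\Pi$ has least singular value at least $\sqrt{K/2}$.
- By (14), its difference from $\mathbf B$ has expected squared norm at most $nr$. So this difference has norm at most $0.2\sqrt K$.
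- We have $\mathbb E\{\|\mathbf a_i\|^2\mid\boldsymbol\theta_i\}=\gamma(\mathbf 1^\top\boldsymbol\theta_i)^2+r\|\boldsymbol\theta_i\|^2\le4KQ$. Markov's inequality gives the second condition in (17).

We claim that, on $\mathcal R$, a regular stage cannot open all its links within its first $n$ charged rounds. Suppose that link $j$ opens in one of them. By (13) and (16), there is a vector $z$ in the span of the earlier unrotated $y$-responses with
$$
z_j\ge\kappa/8,\qquad\|z\|\le2.
$$
Responses charged to other stages vanish on the coordinates of stage $l$. Let $\mathbf u_i\in\mathbb R^r$ hold the coefficients in $z$ of the $i$-th charged round, with its factor $\vartheta$ absorbed. Set $\mathbf u_i=\mathbf 0$ for rounds that have not yet occurred, and stack these vectors as $\mathbf u$.

By (15), the coordinates of $z$ along $e_{l,1},\dots,e_{l,K}$ form the vector $A\mathbf B^\top\mathbf u$, and
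$$
z_j=\sum_{i:\,j_i=j}\lambda_i\mathbf u_i^\top\mathbf a_i .
$$
From (17), $\|\mathbf u\|\le4/(A\sqrt K)$. Cauchy–Schwarz and $|\lambda_i|\le3$ now give
$$
\sum_{i:\,j_i=j}\|\mathbf a_i\|^2\ge(\kappa/96)^2A^2K .
$$
The index sets for different links are disjoint. Opening all $m$ links would thus require $(\kappa/96)^2mA^2\le400nQ$. This fails for small $c_1$, which proves the claim.

By Markov's inequality, at least half the stages are regular with probability at least $0.94$. Each round is charged to at most one stage. Combining this with part C, the output has gradient norm at least $\epsilon_0$ with probability at least $0.92$ whenever
$$
T<\max\Big\{m\Lambda,\ \frac{c_1\Lambda}2\min\Big\{\frac Kr,\frac{mA^2}Q\Big\}\Big\}. \tag{18}
$$
If $n=0$, the first term in the maximum is the larger, so the same conclusion holds.

### E. Choice of Parameters

Let $\lambda_0=2L_0\epsilon/(L\epsilon_0)$, and define
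$$
F_k\big(\mathbf w_0+\lambda_0(O_1x,O_2y)\big)=\frac{L\lambda_0^2}{L_0}f_k(x,y).
$$
These losses are $L$-smooth, and gradient norm $\epsilon_0$ becomes $2\epsilon$. By Lemma 2, Assumption 2 holds provided that
$$
m\Lambda+A(\Lambda-1)\le N':=\lfloor cN\rfloor,\qquad A\le A':=c\zeta/\epsilon .
$$
We may assume $\zeta<\infty$, since a large finite value gives the same $\mathcal T$ as $\zeta=\infty$.

If $A'<2$, then $\mathcal T=O(N)$. Omit the terms $\Psi_k$, and take $\Lambda=1$ and $m=N'$. Part C alone gives the lower bound $N'$.

Now let $A'\ge2$. Taking $\Lambda=1$, $m=N'$ and $A=A'$ in (18) gives a lower bound of order
$$
N'+\min\{K/r,\ N'A'^2/Q\}. \tag{19}
$$
Next put $A_*=(KQ/r)^{1/3}$, so that $A_*^2/Q=S$. For small $c_0$ we have $A_*\ge K^{1/3}\ge2$. Let $A=\lfloor\min\{A',A_*\}\rfloor$.

- If $N'\ge2A$, take $m=A$ and $\Lambda=\lfloor N'/(2A)\rfloor$. Since $A^3/Q\le K/r$, (18) gives a bound of order $N'A^2/Q$.
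- If $N'<2A$, then $N'A^2/Q<2K/r$, and (19) already gives a bound of that order.

In both cases we obtain a lower bound of order
$$
N'\min\{A'^2/Q,\ S\}. \tag{20}
$$
The larger of (19) and (20) is at least $c\mathcal T$. Averaging over $O_1,O_2$ gives fixed losses on which the algorithm fails with probability at least $0.9$. ∎
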